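\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dg}{\partial_t^{\gamma}}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp conditions on the control]{Sharp conditions on the control for
global solvability of fractional in time semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how regular in time a control $z$ must be to exclude blow-up for
$\dg u+Au=f(u)+z$ when the primitive of $f$ is bounded above. For $\gamma=1$
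square integrability is enough. For $0<\gamma<1$ it is not, and we find the
critical exponents. Let $A$ be self-adjoint with compact resolvent and a
sub-Markovian semigroup, let $u(0)$ be bounded, and suppose that $f(0)=0$,
$|f'(r)|\lesssim1+|r|^{p-1}$ and $|z(x,t)|\le\zeta(t)$. If $\zeta\in L^q$ with
$q>1/\gamma$, there is no blow-up for $p\le1+q\gamma/(1-\gamma\min\{1,q/2\})$.
If $\zeta\in H^s$ with $s\ge0$ and $\frac12-\gamma<s<\frac{1-\gamma}2$, there
is none for $p\le1+2\gamma/(1-\gamma-2s)$. For $s=\frac{1-\gamma}2$ no growth
condition is needed. Both exponents are sharp for operators of Neumann type:
above them there are coercive potentials for which arbitrarily small controls
make large solutions blow up. For the Neumann problem on an interval, even a
H\"older continuous $L^2$-valued control can cause blow-up.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An optimization problem constrained by a nonlinear evolution equation is
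usually reduced to a problem for the control alone. The reduction presupposes
that every admissible control produces a state which survives up to the final
time. This paper examines that requirement for the subdiffusive problem
\begin{equation}\label{pde}
\begin{cases}
\dg u+Au=f(u)+z&\text{in }\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega .
\end{cases}
\end{equation}
Here $\dg$ is the Caputo derivative of order $\gamma\in(0,1)$, the operator
$A\ge0$ is self-adjoint in $L^2(\Omega)$, and $z$ is the control. We assume
that $F(r)=\int_0^rf$ is bounded above, so that the energy
\[
E(u)=\tfrac12\|A^{1/2}u\|_{L^2(\Omega)}^2-\int_\Omega F(u)
\]
is bounded below. Two nonlinearities to keep in mind are these.
\begin{itemize}
\item \textbf{Allen--Cahn equation:} $f(r)=r-r^3$.
\item \textbf{Modulated Allen--Cahn equation:} for $a>1$ and $b>0$,
\begin{equation}\label{fab}
f_{a,b}(r)=r+|r|^{a-1}r\,\bigl(2\cos(2\pi|r|^b)-1\bigr).
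\end{equation}
Here $F(r)=\frac{r^2}2-\frac{|r|^{a+1}}{a+1}+O(1+|r|^{a+1-b})$ as
$|r|\to\infty$. For $a=3$ and $b\ge4$ the potential is a bounded perturbation
of the double well, similar to the wiggly energies of \cite{ACJ}.
\end{itemize}

When $\gamma=1$, multiplication by $\partial_tu$ gives
$E(u(t))\le E(u_0)+\frac14\|z\|^2_{L^2(\Omega\times(0,T))}$, and no time
derivative of $z$ is needed. When $\gamma<1$, rough sources can still be
handled if the energy is convex or semiconvex \cite{Ak,LS}. For energies which
are only bounded below, the large data results known to us ask for a full time
derivative of the source. Antil, Gal and Warma \cite{AGW} built an optimal
control theory for \eqref{pde} on the space $Z_{\rho,\infty}$ of continuous
$L^2$-valued controls with $\|\partial_tz(t)\|_{L^2}\lesssim t^{\rho-1}$,
$\rho>0$. They prove global existence for such controls in
\cite[Theorem 5.2]{AGW}, and they point out that their energy argument needs
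much smoother sources than the classical one. Akagi and Nakajima
\cite[Theorem 2.9]{AN} treat differences of convex functionals and take the
source in $W^{1,2}$. Fritz \cite{Fr} has recently shown that the energy of an
unforced flow need not be monotone. To our knowledge, it has not been asked
whether a rough control can actually destroy a solution whose energy is
bounded below.

We show that it can, and we locate the thresholds. We always take $z$ in $L^q$
in time for some $q>1/\gamma$, since otherwise even the linear problem can
have unbounded solutions (see \cite{VL}). Put
\[
s_\gamma=\frac{1-\gamma}2,\qquad
I_\gamma=\Bigl\{s\ge0:\ \tfrac12-\gamma<s<s_\gamma\Bigr\},
\]
and define, for $1/\gamma<q<\infty$ and $s\in I_\gamma$,
\begin{equation}\label{crit}
p_L(q)=1+\frac{q\gamma}{1-\gamma\min\{1,q/2\}},\qquad
p_H(s)=1+\frac{2\gamma}{1-\gamma-2s}.
\end{equation}
Under the standing hypotheses (HA) and (H1) of Section \ref{s:frame}, our main
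contributions are the following.
\begin{itemize}
\item \textbf{Critical exponents.} Let $e^{-tA}$ be sub-Markovian, $u_0$
bounded, $|f'(r)|\lesssim1+|r|^{p-1}$ and $|z(x,t)|\le\zeta(t)$. The solution
is bounded on $[0,T]$ if $\zeta\in L^q$ and $p\le p_L(q)$, or if
$\zeta\in H^s$ and $p\le p_H(s)$ (Theorem \ref{t:env}). The dimension plays no
role, and the critical cases are included.
\item \textbf{Sharpness.} If also $A1=0$, both statements fail for every
larger $p$. The counterexamples have coercive potentials, large data and
arbitrarily small controls (Theorem \ref{t:sharp}). For \eqref{fab} we find
exactly which pairs $(a,b)$ admit blow-up (Corollary \ref{c:ab}).
\item \textbf{Distributed controls.} If $f:D(A^{1/2})\to L^2(\Omega)$ is
Lipschitz on bounded sets and $u_0\in D(A^{1/2})$, then
$z\in H^{s_\gamma}(0,T;L^2(\Omega))$ suffices for global existence
(Theorem \ref{t:energy}). The order $s_\gamma$ cannot be lowered. For the
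Neumann Laplacian on an interval, $p_H(s)$ is also the critical exponent for
$L^2(\Omega)$-valued controls when $s>\frac12-\frac{3\gamma}4$
(Section \ref{ss:int}).
\item \textbf{Continuous controls.} For the same operator and a suitable $f$,
blow-up occurs with $z\in C^s([0,T];L^2(\Omega))$ whenever
$0<s<\min\{\gamma/4,s_\gamma\}$ (Theorem \ref{t:blow}). So global existence is
lost if the derivative condition is deleted from $Z_{\rho,\infty}$. For
$\gamma\ge2/3$ the H\"older threshold is exactly $s_\gamma$.
\end{itemize}

The mechanism is as follows. Consider a barrier of width $\delta$ on which
$f\approx-\kappa$. A pulse of height comparable to $\kappa$ carries the state
across it in a time of order $(\delta/\kappa)^{1/\gamma}$. The squared
$L^2$-norm of the pulse is of order
$\kappa\delta\,(\delta/\kappa)^{1/\gamma-1}$. For $\gamma=1$ this is the
energy $\kappa\delta$ that has been gained. For $\gamma<1$ and a steep barrier
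it is far smaller, so infinitely many barriers can be crossed at a finite cost.

Several of our tools have a history. The Fourier treatment of memory kernels
of positive type is classical for Volterra equations \cite{NS,St}, and
positivity of the Caputo kernel underlies the energy estimates of
\cite{TYZ,AGW}. Theorem \ref{t:energy} is close to that circle of ideas. To go
below $s_\gamma$ we estimate the energy of a time average of the solution,
taken over a window adapted to its size. This borrows from the commutator
argument of \cite{CET} and from the $I$-method of \cite{CKSTT}. Convexity
inequalities and comparison principles for $\dg$ are also known, see
\cite{VZ,GW}. We prove the versions that we use.

Section \ref{s:frame} fixes the setting and states four auxiliary lemmas.
Section \ref{s:energy} contains the energy estimates, and Section \ref{s:env}
treats controls which are bounded in space. The blow-up constructions are in
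Section \ref{s:blow}. Section \ref{s:ex} applies the results to concrete
operators and admissible sets. The auxiliary lemmas are proved in
Section \ref{s:app}.

\section{The functional framework}\label{s:frame}

We fix $\gamma\in(0,1)$, $T\in(0,\infty)$ and a measure space $\Omega$ with
$0<|\Omega|<\infty$. The norm and inner product of $L^2=L^2(\Omega)$ are
$\|\cdot\|$ and $(\cdot,\cdot)$. The symbols $\lesssim$ and $\gtrsim$ denote
inequalities up to a positive constant factor. For $\beta>0$ let
$g_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ if $t>0$, and $g_\beta(t)=0$ otherwise.
For absolutely continuous $u$ we have $\dg u=g_{1-\gamma}*u'$ and
$u=u(0)+g_\gamma*\dg u$.

The next two hypotheses are \textbf{in force throughout the paper}.
\begin{enumerate}
\item[(HA)] $A\ge0$ is self-adjoint in $L^2$ and has compact resolvent.
\item[(H1)] $f:\R\to\R$ is locally Lipschitz, $f(0)=0$, and
$F(r)=\int_0^rf\le C_F$ for all $r\in\R$.
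\end{enumerate}
Let $(\varphi_k)$ be an orthonormal basis with
$A\varphi_k=\lambda_k\varphi_k$. We set $V_1=D(A^{1/2})$ and
$|u|_1^2=\|A^{1/2}u\|^2+\|u\|^2$. The following hypotheses are used only where
stated.
\begin{enumerate}
\item[(HM)] $0\le e^{-tA}w\le1$ for all $t\geq0$ whenever $0\le w\le1$.
\item[(H2)] $|f'(r)|\lesssim1+|r|^{p-1}$ for almost all $r$, where $p>1$.
\item[(H3)] The map $u\mapsto f(u)$ sends $V_1$ into $L^2$ and is Lipschitz on
bounded sets.
\end{enumerate}

Functions on $(0,T)$ are extended by zero before we take the Fourier transform
$\widehat z(\omega)=\int e^{-i\omega t}z(t)\,dt$. For $0\le s<\frac12$ and a
Hilbert space $X$, the space $H^s(0,T;X)$ consists of those $z\in L^2(0,T;X)$
for which
\[
[z]_s^2:=\frac1{2\pi}\int_\R|\omega|^{2s}\|\widehat z(\omega)\|_X^2\,d\omega
<\infty .
\]
For $s>0$ this is a constant multiple of
\begin{equation}\label{gag}
\iint_{\R^2}\frac{\|z(t)-z(t')\|_X^2}{|t-t'|^{1+2s}}\,dt\,dt' .
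\end{equation}
As $s<\frac12$, this is the usual Sobolev space \cite[Chapter 1]{LM}. It
contains $W^{1,1}$, it contains the H\"older spaces $C^{s'}$ with $s'>s$, and
it embeds into $L^{2/(1-2s)}$.

With the Wright density $\Phi_\gamma\ge0$, whose moments are
$\int_0^\infty\tau^\beta\Phi_\gamma\,d\tau=\Gamma(1+\beta)/\Gamma(1+\gamma\beta)$
for $\beta>-1$, put
\begin{equation}\label{sub}
S_\gamma(t)=\int_0^\infty\Phi_\gamma(\tau)e^{-\tau t^\gamma A}d\tau,\qquad
P_\gamma(t)=\gamma t^{\gamma-1}\int_0^\infty\tau\Phi_\gamma(\tau)
e^{-\tau t^\gamma A}d\tau .
\end{equation}
We recall some standard facts \cite{AGW,GW}. The family $S_\gamma$ is strongly
continuous and contractive on $L^2$ and on $V_1$, and
\begin{equation}\label{Pest}
\|P_\gamma(t)\|_{L^2\to L^2}\le g_\gamma(t),\qquad
\|P_\gamma(t)\|_{L^2\to V_1}\lesssim t^{\gamma/2-1},\qquad0<t\le T.
\end{equation}
For $w_0\in L^2$ and $G\in L^1(0,T;L^2)$, the function
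$w=S_\gamma w_0+P_\gamma*G$ is the only element of $L^1(0,T;L^2)$ such that
\begin{equation}\label{modes}
(w,\varphi_k)=(w_0,\varphi_k)+g_\gamma*(G-\lambda_kw,\varphi_k)
\quad\text{for all }k .
\end{equation}

\begin{definition}
Let $u_0\in L^2$, $T'\le T$ and $z\in L^q(0,T;L^2)$ for some $q>1/\gamma$. A
(mild) \emph{solution} of \eqref{pde} on $[0,T']$ is a function
$u\in C([0,T'];L^2)$ such that $f(u)\in L^\infty(0,T';L^2)$ and
$u=S_\gamma u_0+P_\gamma*(f(u)+z)$. It is \emph{bounded} if
$u\in L^\infty(\Omega\times(0,T'))$.
\end{definition}

Fix an even function $\varrho\in C_c^\infty(-2,2)$ which equals $1$ on
$[-1,1]$ and is nonincreasing on $[0,\infty)$. Set $f_R(r)=\varrho(r/R)f(r)$.
Integration by parts shows that the primitive of $f_R$ satisfies
\begin{equation}\label{FR}
F_R(r)=\varrho(r/R)F(r)-\int_0^rF(\xi)\,\partial_\xi[\varrho(\xi/R)]\,d\xi
\le C_F .
\end{equation}
Since $f_R$ is globally Lipschitz, Picard iteration gives a unique solution
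$u_R$ on $[0,T]$ of the problem with $f_R$ in place of $f$. It solves
\eqref{pde} on any interval $[0,T']$ on which $|u_R|\le R$. Conversely, a
bounded solution agrees with $u_R$ for large $R$. In particular, bounded
solutions are unique.

When $\Omega$ is a single point and $A=0$, problem \eqref{pde} becomes the
scalar problem
\begin{equation}\label{ode}
y=y_0+g_\gamma*(f(y)+\zeta),
\end{equation}
for which (HM) and (H3) hold automatically.

For $h>0$ we introduce the weight
\[
m_h(\omega)=\sin\tfrac{\gamma\pi}2\,|\omega|^{\gamma-1}
+h\cos\tfrac{\gamma\pi}2\,|\omega|^\gamma
\]
and, for scalar or $L^2$-valued functions, the quantities
\[
\|\phi\|_{h,t}^2=\frac1{2\pi}\int_\R m_h\,\|\widehat{1_{(0,t)}\phi}\|^2d\omega,
\qquad
\|z\|_{h,*}^2=\frac1{2\pi}\int_\R m_h^{-1}\|\widehat z\|^2d\omega .
\]
Let $c_\gamma=\min\{\sin\frac{\gamma\pi}2,\cos\frac{\gamma\pi}2\}$. Since
$x^{\gamma-1}+x^\gamma\ge1$ for $x>0$, we have $m_h\ge c_\gamma h^{1-\gamma}$.
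Plancherel's theorem therefore gives, for $t\le T$,
\begin{equation}\label{norms}
h\int_0^t\|\phi\|^2\le\frac{h^\gamma}{c_\gamma}\|\phi\|_{h,t}^2,\qquad
\int_0^t(z,\phi)\le\|z\|_{h,*}\|\phi\|_{h,t},\qquad
\|z\|_{h,*}^2\le\frac{[z]_{s_\gamma}^2}{\sin\frac{\gamma\pi}2}.
\end{equation}

We close the section with four lemmas (see Section \ref{s:app} for the proofs).

\begin{lemma}[\textbf{Coercivity}]\label{l:coer}
Let $G\in L^2(0,t)$, and let $v$ solve $hv'+v=g_\gamma*G$ with $v(0)=0$. Then
$\|v'\|_{h,t}^2\le\int_0^tGv'$.
\end{lemma}

\begin{lemma}[\textbf{Kato inequality}]\label{l:kato}
If $G\in L^1(0,T)$ and $w=g_\gamma*G$, then
$w_+\le g_\gamma*(1_{\{w>0\}}G)$ almost everywhere.
\end{lemma}

\begin{lemma}[\textbf{H\"older estimate}]\label{l:hold}
Assume (HM). Let $G\in L^\infty(\Omega\times(0,T))$ and $w=P_\gamma*G$, with
$w=0$ for negative times. Then
$\|w(t)-w(t-r)\|_\infty\le C_\gamma r^\gamma\|G\|_\infty$ for $t\le T$ and
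$r>0$.
\end{lemma}

\begin{lemma}[\textbf{Comparison}]\label{l:comp}
Assume (HM).
\begin{enumerate}
\item[(i)] Let $\ul u$ and $u$ be bounded solutions on $[0,T']$ with data
$(\ul u_0,\ul z)$ and $(u_0,z)$. If $\ul u_0\le u_0$ and $\ul z\le z$, then
$\ul u\le u$.
\item[(ii)] Let $y_0=\|u_0\|_\infty<\infty$ and $|z(x,t)|\le\zeta(t)$, where
$\zeta\in L^q(0,T)$ and $q>1/\gamma$. Suppose that \eqref{ode} has a solution
on $[0,T]$, both for $f$ and for $\tilde f(r)=-f(-r)$. Then \eqref{pde} has a
bounded solution on $[0,T]$.
\end{enumerate}
\end{lemma}

\section{Global results by the energy method}\label{s:energy}

For rough $z$ the solution need not be differentiable, so we cannot multiply
the equation by $\partial_tu$. We use instead the derivative of the average
\begin{equation}\label{filter}
v(t)=\frac1h\int_0^\infty e^{-r/h}u(t-r)\,dr,\qquad
\text{where }u(t):=u_0\text{ for }t<0 .
\end{equation}
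It satisfies $hv'+v=u$ and $v(0)=u_0$.

\begin{proposition}[\textbf{Energy of the averaged state}]\label{p:filter}
Suppose that $f:V_1\to L^2$ is continuous, $u_0\in V_1$ and
$z\in L^2(0,T;L^2)$. Let $u$ be a solution on $[0,T']$. Let $h>0$ and $L\geq0$
satisfy $Lh^\gamma\le c_\gamma/2$ and
\begin{equation}\label{onesided}
(f(u)-f(v),u-v)\le\|A^{1/2}(u-v)\|^2+L\|u-v\|^2\quad\text{a.e. in }(0,T').
\end{equation}
Then, for all $t\in[0,T']$,
\begin{align}
E(v(t))&\le E(u_0)+\frac{\|z\|_{h,*}^2}{4(1-Lh^\gamma/c_\gamma)},\label{Ev}\\
|v(t)|_1^2&\le C\bigl(1+|E(u_0)|+\|u_0\|^2+\|z\|_{h,*}^2\bigr),\label{V1v}
\end{align}
where $C$ depends only on $\gamma$, $T$ and $C_F|\Omega|$.
\end{proposition}

\begin{proof}
By \eqref{Pest} and Young's inequality, $u\in L^2(0,T';V_1)$. Hence
$v\in W^{1,2}(0,T';V_1)$. In view of \eqref{modes}, Lemma \ref{l:coer} applies
to $(v-u_0,\varphi_k)$ with $G=(f(u)+z-\lambda_ku,\varphi_k)$. Summing over
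$k$, we get
\[
\|v'\|_{h,t}^2+\int_0^t\bigl[(A^{1/2}u,A^{1/2}v')-(f(u),v')\bigr]
\le\int_0^t(z,v').
\]
For $w_1,w_2\in V_1$ we have
$\int_\Omega[F(w_1+w_2)-F(w_1)]=\int_0^1(f(w_1+\xi w_2),w_2)\,d\xi$. Thus $E$
is of class $C^1$ on $V_1$, and $E(v)$ is absolutely continuous. Using
$u-v=hv'$ and \eqref{onesided}, we see that the integrand on the left equals
\[
\frac d{dt}E(v)+\frac1h\Bigl[\|A^{1/2}(u-v)\|^2-(f(u)-f(v),u-v)\Bigr]
\ge\frac d{dt}E(v)-Lh\|v'\|^2 .
\]
Together with \eqref{norms}, this yields
\[
E(v(t))+\Bigl(1-\frac{Lh^\gamma}{c_\gamma}\Bigr)\|v'\|_{h,t}^2
\le E(u_0)+\|z\|_{h,*}\|v'\|_{h,t}.
\]
Young's inequality now gives \eqref{Ev}, and also
\[
\tfrac12\|A^{1/2}v(t)\|^2+\tfrac14\|v'\|_{h,t}^2
\le E(u_0)+C_F|\Omega|+\|z\|_{h,*}^2 .
\]
Finally, let $w\in L^2$. The last two inequalities in \eqref{norms} give
\[
(v(t)-u_0,w)=\int_0^t(v',w)\lesssim[1_{(0,T)}]_{s_\gamma}\|w\|\,\|v'\|_{h,t}.
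\]
So $\|v(t)-u_0\|\lesssim\|v'\|_{h,t}$, and \eqref{V1v} follows.
\end{proof}

Letting $h\to0$, we obtain a first global result.

\begin{theorem}[\textbf{Controls with $s_\gamma$ derivatives}]\label{t:energy}
Assume (H3). For every $u_0\in V_1$ and $z\in H^{s_\gamma}(0,T;L^2)$, problem
\eqref{pde} has a unique solution in $C([0,T];V_1)$, and
\begin{equation}\label{Eu}
E(u(t))\le E(u_0)+\frac{[z]_{s_\gamma}^2}{4\sin(\gamma\pi/2)},
\qquad0\le t\le T .
\end{equation}
\end{theorem}

\begin{proof}
We first show that $w=P_\gamma*z$ belongs to $C([0,T];V_1)$. It belongs to
$C([0,T];L^2)$ because $z\in L^{2/\gamma}(0,T;L^2)$. Put $z_k=(z,\varphi_k)$
and $w_k=(w,\varphi_k)$, regarded as functions on $\R$. If $\lambda_k>0$, then
$w_k$ is the convolution of $z_k$ with an integrable kernel whose Fourier
transform is $((i\omega)^\gamma+\lambda_k)^{-1}$. Moreover,
$|(i\omega)^\gamma+\lambda_k|^2\ge|\omega|^{2\gamma}+\lambda_k^2$. Fourier
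inversion and the Cauchy--Schwarz inequality give
\[
\lambda_k\sup_t|w_k(t)|^2\le\frac{[z_k]_{s_\gamma}^2}{2\pi}\int_\R
\frac{\lambda_k|\omega|^{\gamma-1}}{|\omega|^{2\gamma}+\lambda_k^2}\,d\omega
=\frac{[z_k]_{s_\gamma}^2}{2\gamma}.
\]
The right-hand side is summable in $k$. So the eigenfunction expansion of
$A^{1/2}w$ converges uniformly in $t$, which proves the claim.

Let $\pi_R$ be the projection onto the ball of radius $R>|u_0|_1$ in $V_1$.
Then $f\circ\pi_R:V_1\to L^2$ is globally Lipschitz, say with constant $C_R$.
By \eqref{Pest} and Picard iteration, there is $u\in C([0,T];V_1)$ with
$u=S_\gamma u_0+w+P_\gamma*f(\pi_Ru)$. Let $[0,T']$ be the largest interval
starting at $0$ on which $|u|_1\le R$. There $u$ solves \eqref{pde}, and
$|v|_1\le R$ for every $h$. Hence \eqref{onesided} holds with $L=1+C_R^2/4$.

As $h\to0$ we have $v(t)\to u(t)$ in $V_1$ and $Lh^\gamma\to0$. By
Proposition \ref{p:filter} and \eqref{norms}, inequality \eqref{Eu} holds on
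$[0,T']$, and $|u|_1$ is bounded there by a constant independent of $R$.
Choosing $R$ larger than that constant forces $T'=T$. Uniqueness follows from
(H3), \eqref{Pest} and the singular Gronwall inequality.
\end{proof}

\begin{remark}
Since $Z_{\rho,\infty}\subset W^{1,1}\subset H^{s_\gamma}$, the theorem
contains the global existence assertion of \cite[Theorem 5.2]{AGW}. That
result also gives differentiability of the state in time, which we do not
claim for rough controls.
\end{remark}

For rougher controls we keep $h$ positive and tie it to the size of the
solution.

\begin{theorem}[\textbf{Controls with fewer derivatives}]\label{t:rough}
Assume (HM), and suppose that for some $d\in[0,2)$,
\begin{equation}\label{ultra}
\|e^{-tA}\|_{L^2\to L^\infty}\lesssim1+t^{-d/4},\qquad t>0 .
\end{equation}
Let $s\in I_\gamma$ satisfy $s>\frac12-\gamma(1-\frac d4)$, and let (H2) hold
with $p\le p_H(s)$. Then \eqref{pde} has a bounded solution on $[0,T]$ for
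every $u_0\in V_1$ and $z\in H^s(0,T;L^2)$.
\end{theorem}

\begin{proof}
The formula $(1+A)^{-1/2}=\int_0^\infty g_{1/2}(t)e^{-t}e^{-tA}dt$ and
\eqref{ultra} give $V_1\hookrightarrow L^\infty$. By \eqref{sub} we also have
$\|P_\gamma(t)\|_{L^2\to L^\infty}\lesssim t^{\gamma(1-d/4)-1}$ for $t\le T$.
Since $z\in L^{2/(1-2s)}(0,T;L^2)$ and $\frac12-s<\gamma(1-\frac d4)$,
H\"older's inequality shows that
\[
B:=\sup_{0\le t\le T}\|S_\gamma(t)u_0+(P_\gamma*z)(t)\|_\infty<\infty .
\]

Let $R\ge1+\|u_0\|_\infty$. By (H2) there is $C_1$, independent of $R$, such
that $L=C_1R^{p-1}$ satisfies $|f_R'|\le L$ and $|f_R|\le LR$. Fix
$\eps=\min\{c_\gamma/2,1/(4C_\gamma)\}$, with $C_\gamma$ from
Lemma \ref{l:hold}. Let $v$ be the average \eqref{filter} of $u_R$ with
\[
h=(\eps/L)^{1/\gamma}.
\]
We apply Lemma \ref{l:hold} to $P_\gamma*f_R(u_R)$. Since
$h^{-1}\int_0^\infty e^{-r/h}r^\gamma dr\le h^\gamma$, we obtain
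\begin{equation}\label{uminusv}
\|u_R(t)-v(t)\|_\infty\le2B+C_\gamma h^\gamma LR\le2B+R/4 .
\end{equation}

Put $\theta=1-\gamma-2s\in(0,1)$. As $R\to\infty$ we have $h\to0$, so
dominated convergence gives
\begin{equation}\label{small}
\|z\|_{h,*}^2\le\frac{h^{-\theta}}{2\pi c_\gamma}\int_\R
\frac{(h|\omega|)^\theta}{1+h|\omega|}\,|\omega|^{2s}\|\widehat z\|^2d\omega
=o(h^{-\theta})=o\bigl(R^{(p-1)\theta/\gamma}\bigr).
\end{equation}
The condition $p\le p_H(s)$ says that $(p-1)\theta/\gamma\le2$. By \eqref{FR},
Proposition \ref{p:filter} applies to $f_R$, and both $C_F$ and the initial
energy are independent of $R$. Hence
$\sup_t\|v(t)\|_\infty\lesssim\sup_t|v(t)|_1=o(R)$. With \eqref{uminusv} this
gives $|u_R|\le R$ for large $R$. So $u_R$ solves \eqref{pde} on $[0,T]$.
\end{proof}

\section{Controls which are bounded in space}\label{s:env}

If $|z(x,t)|\le\zeta(t)$, Lemma \ref{l:comp} reduces global existence to the
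scalar problem \eqref{ode}. We begin with a lower bound for the cost of
crossing one barrier. Set $\nu=g_{1-\gamma}(T)>0$. For a solution $y$ of
\eqref{ode} and $\ell\ge y_0$, let $t(\ell)$ be the first time at which
$y=\ell$.

\begin{lemma}[\textbf{Cost of a crossing}]\label{l:cost}
Let $0\le\zeta\in L^q(0,T)$ with $1/\gamma<q<\infty$. Let $\ell\ge y_0$ and
$\delta,\kappa>0$ be such that
\[
f(r)\le\nu(\ell-y_0)-\kappa\qquad\text{for }\ell\le r\le\ell+\delta .
\]
If a solution of \eqref{ode} reaches the value $\ell+\delta$ at a time not
exceeding $T$, then
\[
\int_{t(\ell)}^{t(\ell+\delta)}\zeta^q\,dt\ge c\,\kappa^q
\Bigl(\frac\delta\kappa\Bigr)^{1/\gamma},\qquad c=c(\gamma,q)>0 .
\]
\end{lemma}

\begin{proof}
Write $t_1=t(\ell)$, $t_2=t(\ell+\delta)$ and $Q=\int_{t_1}^{t_2}\zeta^q$.
Since $g_\gamma*g_{1-\gamma}=1$, we have $y-\ell=g_\gamma*G$ with
$G=f(y)+\zeta-(\ell-y_0)g_{1-\gamma}$. If $t\le t_2$ and $y(t)>\ell$, then
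$t>t_1$ and $y(t)\le\ell+\delta$. At such times $G\le\zeta-\kappa$, because
$g_{1-\gamma}\ge\nu$. Lemma \ref{l:kato} gives
\[
(y-\ell)_+\le g_\gamma*\bigl(1_{(t_1,t_2)}(\zeta-\kappa)_+\bigr)
\quad\text{on }[0,t_2].
\]
Both sides are continuous, so we may evaluate them at $t_2$. In particular
$Q>0$. We split the convolution at the distance $\tau=Q\kappa^{-q}$ from
$t_2$. On the near part we use H\"older's inequality, and on the far part we
use $(\zeta-\kappa)_+\le\kappa^{1-q}\zeta^q$. This yields
\[
\delta\lesssim\tau^{\gamma-1/q}Q^{1/q}+\tau^{\gamma-1}\kappa^{1-q}Q
=2\kappa\,(Q\kappa^{-q})^\gamma ,
\]
which is the assertion.
\end{proof}

\begin{theorem}[\textbf{Global boundedness}]\label{t:env}
Assume (HM). Let $u_0\in L^\infty(\Omega)$ and $|z(x,t)|\le\zeta(t)$. Problem
\eqref{pde} has a bounded solution on $[0,T]$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\zeta\in L^q(0,T)$ with $1/\gamma<q<\infty$, and (H2) holds with
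$p\le p_L(q)$.
\item[(ii)] $\zeta\in H^s(0,T)$ with $s\in I_\gamma$, and (H2) holds with
$p\le p_H(s)$.
\item[(iii)] $\zeta\in H^{s_\gamma}(0,T)$. This covers all bounded controls.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses are invariant under $f\mapsto\tilde f$. By
Lemma \ref{l:comp}(ii) it suffices to solve \eqref{ode} on $[0,T]$, with
$y_0=\|u_0\|_\infty$. In case (iii) this is done by Theorem \ref{t:energy},
and in case (ii) by Theorem \ref{t:rough} with $d=0$.

In case (i), suppose that \eqref{ode} has no solution on $[0,T]$. The
solutions $y_R$ of the truncated problems are nonnegative by
Lemma \ref{l:comp}(i), so each $y_R$ exceeds $R$ somewhere. By uniqueness, we
obtain a single solution $y$ of \eqref{ode} which reaches every level
$\ell>y_0$, and $t(\ell)\uparrow t_*\le T$ as $\ell\to\infty$. We shall prove
that
\begin{equation}\label{tail}
\int_{t(\ell_0)}^{t_*}\zeta^q\,dt\gtrsim1\qquad
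\text{uniformly in }\ell_0>y_0 .
\end{equation}
This contradicts $\zeta\in L^q$ as $\ell_0\to\infty$.

Fix $\ell_0>y_0$ and put $\psi(r)=\nu(r-y_0)-f(r)$. Since $F\le C_F$, we can
choose $M>\max\{1,\ell_0\}$ so large that
\begin{equation}\label{area}
\int_{\ell_0}^{M'}\psi\,dr\ge\frac\nu4M^2\qquad\text{for all }M'\ge M .
\end{equation}
By (H2), $\nu+|f'|\le L:=C_1M^{p-1}$ on $[0,2M]$, where $C_1$ does not depend
on $\ell_0$ or $M$. As long as $\ell_i<M$, define
\[
\kappa_i=\max\Bigl\{\psi(\ell_i),\frac{\nu M}{18}\Bigr\},\qquad
\delta_i=\frac{\kappa_i}{2L},\qquad\ell_{i+1}=\ell_i+\delta_i .
\]
We have $\nu M/18\le\kappa_i\le LM$. So the recursion stops after finitely
many steps, at some $\ell_N\in[M,\frac32M]$. Let $\mathcal G$ be the set of
$i<N$ with $\kappa_i=\psi(\ell_i)$. On $[\ell_i,\ell_{i+1}]$ we have
$\psi\le\frac32\kappa_i$. Hence \eqref{area} gives
\[
\frac\nu4M^2\le\frac32\sum_{i\in\mathcal G}\kappa_i\delta_i
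+\frac32\cdot\frac{\nu M}{18}\cdot\frac{3M}2,
\qquad\text{that is,}\qquad
\sum_{i\in\mathcal G}\kappa_i^2\ge\frac\nu6LM^2 .
\]
If $q\ge2$ we use $\kappa_i^q\ge(\nu M/18)^{q-2}\kappa_i^2$. If $q<2$ we use
$\sum\kappa_i^q\ge(\sum\kappa_i^2)^{q/2}$. In both cases
\[
\sum_{i\in\mathcal G}\kappa_i^q\gtrsim M^qL^{\min\{1,q/2\}} .
\]

For $i\in\mathcal G$ and $r\in[\ell_i,\ell_{i+1}]$ we have
$f(r)\le f(\ell_i)+L\delta_i=\nu(\ell_i-y_0)-\kappa_i/2$. So
Lemma \ref{l:cost} applies with $\kappa=\kappa_i/2$ and $\delta/\kappa=1/L$.
The time intervals $(t(\ell_i),t(\ell_{i+1}))$ are disjoint, and therefore
\[
\int_{t(\ell_0)}^{t_*}\zeta^q\,dt\gtrsim L^{-1/\gamma}
\sum_{i\in\mathcal G}\kappa_i^q
\gtrsim M^{\,q-(p-1)(1/\gamma-\min\{1,q/2\})} .
\]
The constants do not depend on $\ell_0$ or $M$. The last exponent is
nonnegative precisely when $p\le p_L(q)$. This proves \eqref{tail}.
\end{proof}

\section{Blow-up caused by the control}\label{s:blow}

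We construct subsolutions which climb to infinity in short steps and rest in
between at levels where $f$ is large and positive. The control is needed
essentially only during the steps.

By a \emph{ramp} of duration $\tau$ we mean a nondecreasing function $\vartheta$
which rises from $0$ to $1$ on an interval $[t_0,t_0+\tau]\subset[0,\infty)$,
is constant on either side of it, and has Lipschitz constant $\lesssim1/\tau$.
Then $\dg\vartheta=g_{1-\gamma}*\vartheta'$ vanishes for $t\le t_0$, and
\begin{equation}\label{ramp}
0\le\dg\vartheta(t)\lesssim\tau^{-\gamma}\ \text{ for all }t,\qquad
\dg\vartheta(t)\le g_{1-\gamma}(t-t_0-\tau)\ \text{ for }t>t_0+\tau .
\end{equation}

The function $f_{a,b}$ in \eqref{fab} is odd and of class $C^1$. It satisfies
(H1), and it satisfies (H2) with $p=a+b$. We put
\[
\sigma=\frac{a+b-1}{b\gamma},\qquad
\alpha=\min\Bigl\{\frac12,\frac1\gamma-1\Bigr\}.
\]
Functions of $t$ alone are regarded as spatially constant controls.

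\begin{theorem}[\textbf{Blow-up for the modulated equation}]\label{t:blow}
Assume (HM) and $A1=0$, and let $f=f_{a,b}$ with $a>1$ and $b>0$. Let
$\mathcal Z$ be one of the following spaces.
\begin{enumerate}
\item[(i)] $L^q(0,T)$, where $1/\gamma<q<\infty$ and $aq+b<(a+b-1)/\gamma$.
\item[(ii)] $H^s(0,T)$, where $s\in I_\gamma$ and $2a+b<(1-2s)(a+b-1)/\gamma$.
\item[(iii)] $C^s([0,T];L^2)$, where $A$ is the Neumann Laplacian on
$\Omega=(0,1)$, $0<s<1$ and $a/b+s\sigma<\alpha/2$.
\end{enumerate}
For every $u_0\in L^\infty(\Omega)$ there is a control $0\le z\in\mathcal Z$
such that \eqref{pde} has a bounded solution on $[0,T']$ for each $T'<T$, while
\[
\operatorname*{ess\,inf}_{x\in\Omega}u(x,t)\to\infty\qquad
\text{as }t\uparrow T .
\]
Moreover, for each $\eps>0$ there is $R_\eps$ such that one can take
$\|z\|_{\mathcal Z}\le\eps$ whenever $u_0\ge R_\eps$.
\end{theorem}

\begin{proof}
\emph{Step 1: the staircase.} Fix $0<\mu<(a-1)/(b\gamma)$, so that
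$\sigma>1/\gamma+\mu$. With a constant $K\ge1$ to be chosen below, put
\[
r_j=j^{1/b},\quad\delta_j=r_{j+1}-r_j\lesssim j^{1/b-1},\quad
t_j=T-j^{-\mu},\quad\tau_j=Kj^{-\sigma},\quad N_j=2j^\alpha .
\]
In cases (i) and (ii) let $\chi_j=0$. In case (iii) let
\[
\chi_j(x)=N_j\int_0^x\min\{1,N_jx',N_j(1-x')\}\,dx' .
\]
This delay makes different points of $\Omega$ take the $j$-th step at
different times. We have $0\le\chi_j\le N_j$. In case (iii), moreover,
$0\le\chi_j'\le N_j$, $|\chi_j''|\le N_j^2$ and $\chi_j'(0)=\chi_j'(1)=0$. Set
\[
\xi_j(x,t)=\frac{t-t_j}{\tau_j}-1-\chi_j(x).
\]
Since $\alpha-\sigma<-1-\mu$, every sufficiently large $J$ (depending on $K$)
satisfies $t_J>T/2$ and $(N_j+3)\tau_j\le\frac12(t_{j+1}-t_j)$ for all
$j\ge J$. Then
\begin{equation}\label{supp}
\xi_j\le-1\ \text{ for }t\le t_j,\qquad
\xi_j\ge2\ \text{ for }t\ge t_j':=\tfrac12(t_j+t_{j+1}).
\end{equation}
Let $\Theta\in C^\infty(\R)$ be nondecreasing, with $\Theta=0$ on
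$(-\infty,0]$ and $\Theta=1$ on $[1,\infty)$. For $0\le t<T$ define
\[
\ul u(x,t)=r_J-m+m\,\Theta(4t/T)+\sum_{j\ge J}\delta_j\Theta(\xi_j(x,t)).
\]
For the first assertion we take $m=r_J+\|u_0\|_\infty$. For the second we take
$m=0$ and consider data $u_0\ge r_J$. In both cases $\ul u(\cdot,0)\le u_0$,
and $\ul u\ge r_j$ for $t\ge t_j$, $j\geq J$.

\emph{Step 2: the memory term.} Let $t\in[t_j,t_{j+1})$ with $j\ge J$. For
fixed $x$, the function $\Theta(\xi_i)$ is a ramp of duration $\tau_i$, which
starts after $t_i$ and ends before $t_i'$. For $J\le i<j$ we have
\[
t-t_i'\ge\tfrac12(t_j-t_i)\ge\tfrac\mu2\,j^{-1-\mu}(j-i).
\]
Hence, by \eqref{ramp},
\begin{align*}
\dg\ul u&\lesssim m+\delta_j\tau_j^{-\gamma}
+j^{(1+\mu)\gamma}\sum_{i=1}^{j-1}i^{1/b-1}(j-i)^{-\gamma}\\
&\lesssim m+K^{-\gamma}j^{a/b}+j^{1/b+\mu\gamma},
\end{align*}
with constants independent of $K$, $J$, $j$ and $m$. For $t<t_J$ we simply
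have $\dg\ul u\lesssim m$. Recall that $1/b+\mu\gamma<a/b$ and
$m\le J^{1/b}+\|u_0\|_\infty$. We can therefore fix $K$ so that, for all
sufficiently large $J$,
\begin{equation}\label{drag}
\dg\ul u\le r_J^a\ \text{ on }[0,t_J),\qquad
\dg\ul u\le r_j^a\ \text{ on }[t_j,t_{j+1}),\quad j\ge J .
\end{equation}
When $m=0$, the required size of $J$ does not depend on $u_0$.

\emph{Step 3: the control.} In cases (i) and (ii), $A\ul u=0$. In case (iii),
$\ul u(\cdot,t)\in D(A)$ and $A\ul u=0$ for $t<t_J$, while for
$t\in[t_j,t_{j+1})$,
\[
|A\ul u|=\delta_j\bigl|\Theta''(\xi_j)(\chi_j')^2-\Theta'(\xi_j)\chi_j''\bigr|
\lesssim\delta_jN_j^2\,1_{\{0<\xi_j<1\}}\lesssim r_j\,1_{\{0<\xi_j<1\}} .
\]
Here we used $\alpha\le\frac12$. By \eqref{modes}, $\ul u$ is a bounded
solution on each $[0,T']$, $T'<T$, with the source
$\ul z=\dg\ul u+A\ul u-f(\ul u)$.

Let $t\in[t_j,t_{j+1})$. If $\xi_j\notin(0,1)$, then $\ul u$ equals $r_j$ or
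$r_{j+1}$, and so $f(\ul u)\ge r_j^a$. If $\xi_j\in(0,1)$, then
$f(\ul u)\ge-3r_{j+1}^a$. With \eqref{drag} we obtain
\[
\ul z\le C_2r_j^a\,1_{\{0<\xi_j<1\}}\qquad\text{on }[t_j,t_{j+1}),
\]
where $C_2$ is independent of $j$ and $J$. Likewise $\ul z\le0$ on
$[T/4,t_J)$. On $[0,T/4]$ the function $\ul z$ is bounded, and it is
nonpositive if $m=0$.

Take $0\le\eta\in C_c^\infty(-1,2)$ with $\eta=1$ on $[0,1]$. Take a smooth
function $z_0(t)\ge0$ with $z_0\ge\ul z$ on $[0,T/4]$, choosing $z_0=0$ if
$m=0$. Define
\[
z=z_0+\sum_{j\ge J}z_j,\qquad z_j=C_2r_j^a\,\eta(\xi_j).
\]
By \eqref{supp}, the $z_j$ are supported in the disjoint time intervals
$[t_j,t_j']$. Thus $z\ge\ul z$, and $z$ is bounded on $\Omega\times[0,T']$ for
each $T'<T$. Theorem \ref{t:env}(iii) gives a bounded solution $u$ on each
$[0,T']$, and Lemma \ref{l:comp}(i) gives $u\ge\ul u$. So $u$ blows up as
claimed.

\emph{Step 4: the norm of the control.} It remains to show that
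$\sum_{j\ge J}z_j$ lies in $\mathcal Z$, with a norm that tends to zero as
$J\to\infty$. In case (i),
\[
\Bigl\|\sum_{j\ge J}z_j\Bigr\|_{L^q}^q\lesssim\sum_{j\ge J}r_j^{aq}\tau_j
\lesssim\sum_{j\ge J}j^{aq/b-\sigma},
\]
and the hypothesis says that $aq/b-\sigma<-1$.

In case (ii), the $z_j$ are nonnegative and have disjoint supports. Hence
$(z_i(t)-z_i(t'))(z_j(t)-z_j(t'))\le0$ for $i\ne j$. By \eqref{gag} (or
directly, if $s=0$) and scaling,
\[
\Bigl\|\sum_{j\ge J}z_j\Bigr\|_{H^s}^2
\lesssim\sum_{j\ge J}r_j^{2a}\tau_j^{1-2s}
\lesssim\sum_{j\ge J}j^{2a/b-(1-2s)\sigma}.
\]
Again the hypothesis says that the exponent is less than $-1$.

In case (iii), $\chi_j'=N_j$ on $[1/N_j,1-1/N_j]$. So for each $t$ the set
$\{x:-1<\xi_j(x,t)<2\}$ has measure at most $5/N_j$. This gives
$\|z_j(t)\|+\tau_j\|\partial_tz_j(t)\|\lesssim r_j^aN_j^{-1/2}$, and hence
\[
\|z_j\|_{C^s([0,T];L^2)}\lesssim r_j^aN_j^{-1/2}\tau_j^{-s}
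\lesssim j^{a/b+s\sigma-\alpha/2}\to0 .
\]
As the time supports are disjoint, the $C^s$-norm of the sum is at most
$2\sup_{j\ge J}\|z_j\|_{C^s}$. This completes the proof.
\end{proof}

\begin{theorem}[\textbf{Sharpness of the exponents}]\label{t:sharp}
Assume (HM) and $A1=0$. Let $\mathcal Z=L^q(0,T)$ with $1/\gamma<q<\infty$ and
$p>p_L(q)$, or let $\mathcal Z=H^s(0,T)$ with $s\in I_\gamma$ and $p>p_H(s)$.
Then there is $f\in C^1(\R)$, satisfying (H1), (H2) and $F(r)\to-\infty$ as
$|r|\to\infty$, with the following property. For every $\eps>0$ there are a
constant $u_0$ and a control $0\le z\in\mathcal Z$ with
$\|z\|_{\mathcal Z}\le\eps$ for which \eqref{pde} has no bounded solution on
$[0,T]$.
\end{theorem}

\begin{proof}
Put $b=p-a$. At $a=1$, the condition in Theorem \ref{t:blow}(ii) reads
$p>p_H(s)$. If $q\ge2$, the condition in Theorem \ref{t:blow}(i) reads
$p>p_L(q)$ at $a=1$. In these cases we take $f=f_{a,b}$ with $a>1$ close to $1$.

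Let now $1/\gamma<q<2$. Here a few tall barriers are cheaper than many low
ones. The condition $p>p_L(q)$ reads $\frac{1+p}2<\frac{p-1}{q\gamma}$. Choose
$a\in(1,p)$ with $\frac{a+p}2<\frac{p-1}{q\gamma}$, and put, for $k\ge1$,
\[
\ell_k=2^k,\qquad\delta_k=\ell_k^{1-(p-a)/2}<\ell_k,\qquad
\kappa_k=\ell_k^{(a+p)/2},\qquad\tau_k=\ell_k^{-(p-1)/\gamma}.
\]
Then $\kappa_k\delta_k=\ell_k^{a+1}$ and
$\kappa_k/\delta_k=\ell_k^{p-1}=\tau_k^{-\gamma}$. Take
$0\le\eta\in C_c^\infty(0,1)$ with $\int\eta=4^{a+1}$. Let $f$ be the odd
function given for $r\ge0$ by
\[
f(r)=r^a-W(r),\qquad
W(r)=\sum_{k\ge1}\kappa_k\,\eta\Bigl(\frac{r-\ell_k}{\delta_k}\Bigr).
\]
It satisfies (H2). For $r\in[\ell_{k+1},\ell_{k+2}]$ we have
$\int_0^rW\ge(4\ell_k)^{a+1}\ge r^{a+1}$. So (H1) holds and $F\to-\infty$.

Let $\ul u(t)$ be the piecewise linear function which starts from
$u_0=\ell_J$ and moves as follows for $k=J,J+1,\dots$. It crosses
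$[\ell_k,\ell_k+\delta_k]$ in time $\tau_k$, and then
$[\ell_k+\delta_k,\ell_{k+1}]$ in time $k^{-2}$. For large $J$ it tends to
infinity at a time $T_*<T$. Write $\ul u=\ell_J+U_1+U_2$, where $U_1$ collects
the increments of the first kind and $U_2$ those of the second kind.

While $\ul u\in[\ell_k,\ell_{k+1}]$, estimate \eqref{ramp} gives
$\dg U_2\lesssim\sum_{i\le k}\ell_i\,i^{2\gamma}\lesssim\ell_kk^{2\gamma}$.
Hence $\dg U_2\le\ul u^{\,a}$ if $J$ is large, and so
\[
\dg\ul u-f(\ul u)\le z:=\dg U_1+W(\ul u)\qquad\text{on }[0,T_*).
\]
We set $z=0$ after $T_*$. By \eqref{ramp}, the contribution of the $k$-th
barrier to $z$ is $\lesssim\kappa_k\min\{1,(t/\tau_k)^{-\gamma}\}$, where $t$
is the time elapsed since its crossing began. Since $q\gamma>1$,
\[
\|z\|_{L^q}\lesssim\sum_{k\ge J}\kappa_k\tau_k^{1/q}
=\sum_{k\ge J}\ell_k^{\frac{a+p}2-\frac{p-1}{q\gamma}}\to0
\qquad\text{as }J\to\infty .
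\]
By Lemma \ref{l:comp}(i), a bounded solution on $[0,T]$ would lie above
$\ul u$ on $[0,T_*)$. This is impossible.
\end{proof}

\begin{remark}
In both theorems the solution with the same initial datum and $z=0$ is global,
by Theorem \ref{t:env}(iii). The blow-up is thus caused by the control.
\end{remark}

\section{Operators, admissible sets and examples}\label{s:ex}

\subsection{Operators and actuators}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain. The Neumann Laplacian
and its spectral powers of order less than one, which are the operators of
\cite[Section 6.2]{AGW}, satisfy (HA), (HM) and $A1=0$. The Dirichlet
Laplacian satisfies (HA) and (HM). Theorem \ref{t:env} applies to it, but we
do not claim sharpness in that case.

In \cite{AGW} the source has the form $z=\mathbb B\xi$ with
$\xi(t)\in L^2(D)$. Suppose that $\mathbb B:L^2(D)\to L^\infty(\Omega)$ is
bounded, as it is for finitely many actuators with bounded profiles. Then we
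may take $\zeta(t)=\|\mathbb B\|\,\|\xi(t)\|_{L^2(D)}$. This function lies in
$L^q$ or $H^s$ whenever $\xi$ does, by \eqref{gag}. So Theorem \ref{t:env}
defines the control-to-state map on the whole control space. If $A1=0$ and the
constants lie in the range of $\mathbb B$, the exponents \eqref{crit} are
optimal for this property.

\subsection{The modulated Allen--Cahn equation}
For the family \eqref{fab} we can decide every pair $(a,b)$.

\begin{corollary}\label{c:ab}
Assume (HM) and $A1=0$, and let $f=f_{a,b}$. Consider the statement that
\eqref{pde} has a bounded solution on $[0,T]$ whenever $u_0\in L^\infty(\Omega)$
and $|z(x,t)|\le\zeta(t)$ with $\zeta\in\mathcal Z$.
\begin{enumerate}
\item[(i)] For $\mathcal Z=L^q(0,T)$, $1/\gamma<q<\infty$, it holds if and
only if $aq+b\ge(a+b-1)/\gamma$.
\item[(ii)] For $\mathcal Z=H^s(0,T)$, $s\in I_\gamma$, it holds if and only
if $2a+b\ge(1-2s)(a+b-1)/\gamma$.
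\end{enumerate}
\end{corollary}

\begin{proof}
Necessity is Theorem \ref{t:blow}. For sufficiency it is enough to treat
\eqref{ode}, by Lemma \ref{l:comp}(ii).

(i) For large $j$ we have $f\le-\frac12j^{a/b}$ on
$[(j+\frac14)^{1/b},(j+\frac34)^{1/b}]$, an interval of length
$\gtrsim j^{1/b-1}$. By Lemma \ref{l:cost}, crossing it contributes
$\gtrsim j^{aq/b-\sigma}\ge j^{-1}$ to $\int\zeta^q$. So the solution cannot
reach every level by time $T$. As in the proof of Theorem \ref{t:env}, it
exists on $[0,T]$.

(ii) We follow the proof of Theorem \ref{t:rough} for the scalar problem, with
$p=a+b$. The hypothesis says that $(p-1)\theta/\gamma\le a+1$. So \eqref{Ev}
and \eqref{small} give $-F_R(v(t))\le o(R^{a+1})$ uniformly in $t$. On the
other hand, $-F_R(\pm R/2)\gtrsim R^{a+1}$ for large $R$. Since $v$ is
continuous and $v(0)=y_0$, it follows that $|v|<R/2$. Then \eqref{uminusv}
gives $|y_R|\le R$ for large $R$.
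\end{proof}

For example, let $a=3$ and $\gamma>\frac12$. A spatially constant control in
$L^2(0,T)$ can cause blow-up exactly when $b>(6\gamma-2)/(1-\gamma)$. This
threshold tends to infinity as $\gamma\to1$.

\subsection{Distributed controls on an interval}\label{ss:int}
Let $A$ be the Neumann Laplacian on $(0,1)$. Then $V_1=H^1(0,1)$ embeds into
$L^\infty$, so (H3) holds for every locally Lipschitz $f$. Also \eqref{ultra}
holds with $d=1$. Call a space of controls \emph{safe} for a class of
nonlinearities if \eqref{pde} has a bounded solution on $[0,T]$ for all
$u_0\in H^1(0,1)$, all $z$ in the space and all $f$ in the class. Our theorems
give the following.
\begin{enumerate}
\item Let $s\in I_\gamma$ with $s>\frac12-\frac{3\gamma}4$. The space
$H^s(0,T;L^2)$ is safe for the class (H1)--(H2) if and only if $p\le p_H(s)$,
by Theorems \ref{t:rough} and \ref{t:sharp}. In particular, for
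$\gamma>\frac23$ the space $L^2((0,1)\times(0,T))$ is safe if and only if
$p\le\frac{1+\gamma}{1-\gamma}$.
\item Let $0\le s<\frac12$. The space $H^s(0,T;L^2)$ is safe for the whole
class (H1) if and only if $s\ge s_\gamma$, by Theorems \ref{t:energy} and
\ref{t:sharp}.
\item The space $C^s([0,T];L^2)$ is safe for the class (H1) if $s>s_\gamma$,
since it is then contained in $H^{s_\gamma}$. It is not safe if
$0<s<\gamma\alpha/2=\min\{\gamma/4,s_\gamma\}$. Indeed, $\sigma\to1/\gamma$ as
$b\to\infty$, so Theorem \ref{t:blow}(iii) applies with $a=3$ and large $b$.
\end{enumerate}
The two bounds in (3) coincide for $\gamma\ge\frac23$. We leave open the
endpoint $s=s_\gamma$ in the H\"older scale, and the range
$\gamma/4\le s\le s_\gamma$ when $\gamma<\frac23$.

\begin{remark}
The admissible set in \cite[Section 6.1]{AGW} combines box constraints
$z_a\le z\le z_b$, where $z_a,z_b\in L^2(\Omega\times(0,T))$, with the bound
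$\|\partial_tz\|\le Mt^{\rho-1}$. If $z_a$, $z_b$ and $u_0$ are bounded,
Theorem \ref{t:env}(iii) shows that the derivative bound is not needed for
global existence. For square integrable boxes it cannot simply be deleted:
take $z_a=0$, and let $z_b$ be the control from Theorem \ref{t:blow}(iii).
\end{remark}

\section{Appendix}\label{s:app}

We now prove the lemmas stated in Section \ref{s:frame}.

\begin{proof}[\textbf{Proof of Lemma \ref{l:coer}}]
The map $G\mapsto v'$ is bounded on $L^2(0,t)$. By density and Fatou's lemma
we may therefore assume that $G\in C_c^\infty(0,t)$. Then $v$ is smooth and
vanishes near $0$, and $G=g_{1-\gamma}*(v'+hv'')$ on $(0,t)$.

Put $\phi=1_{(0,t)}v'$. Its distributional derivative is $1_{(0,t)}v''$ plus a
point mass at $t$. Hence $\Psi=g_{1-\gamma}*(\phi+h\phi')$ is locally
integrable on $\R$ and equals $G$ on $(0,t)$. Let $\phi_\eps$ and $\Psi_\eps$
be the convolutions of $\phi$ and $\Psi$ with a standard mollifier. Then
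$\Psi_\eps=g_{1-\gamma}*(\phi_\eps+h\phi_\eps')$. The Fourier transform of
$g_{1-\gamma}$ is the locally integrable function $(i\omega)^{\gamma-1}$, so
\[
\int_\R\Psi_\eps\phi_\eps
=\frac1{2\pi}\int_\R\operatorname{Re}
\bigl[(i\omega)^{\gamma-1}(1+ih\omega)\bigr]|\widehat{\phi_\eps}|^2d\omega
=\frac1{2\pi}\int_\R m_h|\widehat{\phi_\eps}|^2d\omega .
\]
As $\eps\to0$, we have $\Psi_\eps\to\Psi$ in $L^1_{\rm loc}$. Also
$\phi_\eps\to\phi$ boundedly and almost everywhere, with supports in a fixed
compact set. So the left-hand side tends to $\int_0^tGv'$. Fatou's lemma on
the right-hand side finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:kato}}]
Let $\beta\in C^2(\R)$ be convex, with $\beta=0$ on $(-\infty,0]$ and
$0\le\beta'\le1$. Suppose first that $G\in C_c^\infty(0,T)$. Then $w$ is
smooth and vanishes near $0$, and we extend it by zero to negative times.
Integration by parts gives
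\[
G(t)=\dg w(t)=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty
\frac{w(t)-w(t-r)}{r^{1+\gamma}}\,dr ,
\]
and the same formula holds for $\dg\beta(w)$. By convexity,
$\dg\beta(w)\le\beta'(w)G$. Hence $\beta(w)\le g_\gamma*(\beta'(w)G)$. As
$\beta'$ is bounded and continuous, this inequality extends to all
$G\in L^1(0,T)$ by density. Finally let $\beta'\to1_{(0,\infty)}$ pointwise,
and use dominated convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:hold}}]
By \eqref{sub}, $P_\gamma(t)=\int_0^\infty k(t,\tau)e^{-\tau A}d\tau$, where
\[
k(t,\tau)=\gamma\tau t^{-1-\gamma}\Phi_\gamma(\tau t^{-\gamma})
\quad\text{for }t>0,
\]
and we put $k=0$ for $t\le0$. Both $\Phi_\gamma$ and $-\Phi_\gamma'$ are
Wright functions, and they decay faster than any power on the positive axis
\cite{GLM}. Scaling therefore gives
\[
\int_0^\infty k(t,\tau)\,d\tau=g_\gamma(t),\qquad
\int_0^\infty|\partial_tk(t,\tau)|\,d\tau=Ct^{\gamma-2},\qquad t>0,
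\]
with $C<\infty$. Splitting the $t$-integral at $2r$, we find
\[
\int_0^\infty\!\!\int_0^\infty|k(t,\tau)-k(t-r,\tau)|\,d\tau\,dt
\le2\int_0^{2r}g_\gamma\,dt+Cr\int_r^\infty t^{\gamma-2}dt=C_\gamma r^\gamma .
\]
The lemma follows, since $e^{-\tau A}$ is a contraction on $L^\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:comp}}]
For $\Lambda\ge0$, let $S^\Lambda$ and $P^\Lambda$ be the families \eqref{sub}
for $A+\Lambda$. They preserve positivity by (HM). By \eqref{modes}, every
solution satisfies
\begin{equation}\label{shift}
u=S^\Lambda u_0+P^\Lambda*(f(u)+\Lambda u+z).
\end{equation}

(i) Let $\Lambda$ be a Lipschitz constant of $f$ on an interval containing the
values of $\ul u$ and $u$, and put $w=\ul u-u$. Then
$f(\ul u)-f(u)+\Lambda w\le2\Lambda w_+$. So \eqref{shift} gives
$w\le2\Lambda P^\Lambda*w_+$, and hence
$\|w_+\|\le2\Lambda g_\gamma*\|w_+\|$. Iterating, we get
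$\|w_+\|\le(2\Lambda)^ng_{n\gamma}*\|w_+\|\to0$ as $n\to\infty$.

(ii) Let $y$ and $\tilde y$ be the two scalar solutions. They are nonnegative
by (i). Choose $R$ larger than both of them, and let $\Lambda$ be the
Lipschitz constant of $f_R$. Let $s^\Lambda$ and $p^\Lambda$ be the scalar
kernels obtained from \eqref{sub} on replacing $A$ by $\Lambda$. By
\eqref{shift}, $y=s^\Lambda y_0+p^\Lambda*G$ with
$G=f_R(y)+\Lambda y+\zeta\ge0$. By (HM) we have $S^\Lambda1\le s^\Lambda$ and
$P^\Lambda1\le p^\Lambda$. Therefore $y\ge S^\Lambda y_0+P^\Lambda*G$.

Subtracting this from \eqref{shift} for $u_R$, we see that $w=u_R-y$ satisfies
$w\le2\Lambda P^\Lambda*w_+$. As in (i), $u_R\le y$. The same argument applied
to $-u_R$ gives $-u_R\le\tilde y$. Thus $|u_R|\le R$, and $u_R$ is a bounded
solution of \eqref{pde} on $[0,T]$.
\end{proof}

\end{document}
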